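\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dif}{\mathrm d}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Degenerate Stochastic Delay Modified Equation at Practical Step Sizes:\\ A Sharp Criterion for Approximating Stochastic Variance Reduced Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

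\begin{document}
\maketitle

\begin{abstract}
The stochastic variance reduced gradient (SVRG) algorithm is run with a step size $\eta$ comparable to the inverse smoothness of one summand. In high dimension its noise is then of order one, and small step size theory says nothing about its stochastic delay modified equation (SDME). For multi-index losses with bounded derivatives and deterministic features $x_1,\dots,x_n$ with bounded second moment matrix, we show that the validity of the SDME is decided by the single number $\chi=\eta^3n^{-2}\sum_{i,j}\ip{x_i}{x_j}^4$. As $\eta\to0$ with $\eta\max_i|x_i|^2$ bounded, the SDME approximates SVRG for all such losses if and only if $\chi\to0$. The error in the mean, the covariance and the risk is polynomial in $\chi$ and $\eta$, with dimension-free constants. Both processes then follow closed deterministic equations for a mean and a covariance. We also construct a pathwise coupling of optimal order, and obtain bounds uniform in time in the strongly convex case.
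\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is the standard method for minimizing an average $F=\frac1n\sum_if_i$ of many functions. Its noise forces the step size to decrease. The SVRG algorithm of Johnson and Zhang \cite{JZ} corrects each stochastic gradient with a stored snapshot, so that a constant step size $\eta\asymp1/M$ can be used, where $M$ is the smoothness constant of the $f_i$.

The dynamics of such algorithms are often studied through stochastic modified equations \cite{LTE17,LTE19}; see \cite{CLNY} for a version in Hilbert space. The iterates $z_k$ are compared with a diffusion $Y_t$ in a distance
\begin{equation}\label{e:dist}
\sup_{g\in\mathcal H}|\E g(z_k)-\E g(Y_{k\eta})|,
\end{equation}
and the comparison is made for a fixed problem as $\eta\to0$. For SVRG the snapshot leads to a delay equation. Such a model appears in \cite{OL}, and \cite{CLX} justified it for SVRG with added Langevin noise. Zhang, Tian and Ding \cite{ZTD} treated SVRG itself, whose SDME is degenerate, and bounded \eqref{e:dist} by $C\eta$ on finite time intervals. They observed numerically that the SDME reproduces the mean and covariance of SVRG for logistic regression with many features. Since the SDME cannot be solved, they proposed to expand it in powers of $\sqrt\eta$.

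Their constant $C$ depends on $M$ and on the dimension $d$. For standardized features $M$ is at least of order $d$, so the bound gives no information when $\eta\asymp1/M$. Moreover, for a fixed smooth problem the gradient flow also has weak error $O(\eta)$. This leaves open whether the SDME is correct at the step sizes for which SVRG was designed.

The analogous question for SGD is discussed in \cite{LMA}. The answers known to us concern particular models: least squares with quasi-random data \cite{PPAP}, one pass over Gaussian data \cite{CPPS}, and online SGD with a closed finite family of summary statistics \cite{BGJ}. In the other direction, \cite{FW} shows that SGD and its modified equation have different limits for nonlinear models on isotropic random data with $n\asymp d$.

We answer the question for nonlinear, possibly nonconvex, multi-index losses on deterministic data. The answer has the form of the Lindeberg--Feller theorem. If the fourth moment $\chi$ of the Gram matrix, defined in \eqref{e:chi}, is small, then the SDME is accurate (Theorems \ref{main}, \ref{path} and \ref{unif}). For every set of features with $\chi$ not small, there is a logistic-type problem on which it fails (Theorem \ref{conv}). In the first case we also solve the SDME to the same accuracy, by closed equations for its mean and covariance. These replace the expansion in $\sqrt\eta$, whose first correction is not small here.

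Two ideas drive the proofs. The first is a Lindeberg replacement \cite{Ch06} in which the future of each hybrid process is a \emph{linear} Gaussian recursion, so no regularity of the degenerate semigroup is needed. We apply the replacement to the very quantities that measure its error, and the estimates close by Gronwall's inequality. The linear recursion is the classical statistical linearization \cite{RS} (see also \cite{LCBBR}), and the passage from the gradient to the Hessian is inspired by second order Poincar\'e inequalities \cite{Ch09}. The second idea is to couple the sampling noise with a Brownian motion through a small Gaussian buffer. Its one-step estimate refines a computation of Zhai \cite{Zhai}.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm and identify $\R^{d\times q}$ with $\R^{dq}$. For a linear map $B$, the symbols $\|B\|$, $\|B\|_{\HS}$ and $\|B\|_1$ denote the operator, Hilbert--Schmidt and trace norms. Derivatives are measured in operator norm unless stated otherwise. The average over a finite index set is $\Av_j$, and $\|(a_j)_j\|_{2}=(\Av_j|a_j|^2)^{1/2}$. The quadratic Wasserstein distance is $\mathcal W_2$. The positive constants $c,C$ may change from line to line. They depend only on the parameters $\Lambda$ and $q$ below, and never on $d,n,m,\eta$ or the initial point.

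\section{The Mathematical Framework and Main Results}

\subsection{Stochastic Variance Reduced Gradient Algorithms}

Given features $x_1,\dots,x_n\in\R^d$ and losses $\phi_i:\R^q\to\R$, let
\[
F(z)=\Av_if_i(z),\qquad f_i(z)=\phi_i(z^\top x_i)+\frac\lambda2|z|^2,\qquad z\in\R^{d\times q}.
\]
Labels are absorbed into the $\phi_i$. Fix an epoch length $m\ge1$, a step size $\eta\in(0,1]$ and a deterministic point $z_0$. Put $\pi(k)=m\lfloor k/m\rfloor$. With $\gamma_k$ independent and uniform on $\{1,\dots,n\}$, the SVRG iteration is
\begin{equation}\label{e:svrg}
z_{k+1}=z_k-\eta\big[\nabla f_{\gamma_k}(z_k)-\nabla f_{\gamma_k}(z_{\pi(k)})+\nabla F(z_{\pi(k)})\big].
\end{equation}
Fix $\Lambda\ge1$. A finite family $(b_j)$ in $\R^d$ is called \emph{admissible} if
\[
\Av_jb_jb_j^\top\preceq\Lambda I,\qquad \eta\max_j|b_j|^2\le\Lambda .
\]

\begin{assumption}\label{ass}
The features are admissible, $0\le\lambda\le\Lambda$, and each $\phi_i$ is of class $\mathcal C^5$, with derivatives of orders $1$ to $5$ bounded by $\Lambda$.
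\end{assumption}

The first admissibility condition is a choice of units, in which $F$ has smoothness $O(1)$. The second allows $\eta\asymp1/M$. The assumption covers binary and multiclass logistic regression, and the training of the first layer of a sigmoid network of fixed width. Define
\begin{equation}\label{e:chi}
\chi=\eta^3\Av_{i,j}\ip{x_i}{x_j}^4,\qquad \chi_2=\eta\Av_{i,j}\ip{x_i}{x_j}^2,\qquad \eps=\sqrt\chi+\eta+\eta^2|z_0|^2 .
\end{equation}
Always $\chi\le\Lambda^2\chi_2\le\Lambda^4$. For dense isotropic features with $n\ge d$ and $\eta=1/d$, one has $\chi_2\asymp1$, while $\chi$ is of order $d/n+1/d$; see Section \ref{s:ex}.

\subsection{Degenerate Stochastic Delay Modified Equations}

Let $r_i(z,w)=\nabla\phi_i(z^\top x_i)-\nabla\phi_i(w^\top x_i)\in\R^q$. At the point $z$ with snapshot $w$, the bracket in \eqref{e:svrg} has mean $\nabla F(z)$ and covariance
\begin{equation}\label{e:sigma}
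\sigma(z,w)=\Cov(x_\gamma r_\gamma^\top)=\Av_i\,(x_ix_i^\top)\otimes(r_ir_i^\top)-\varrho\otimes\varrho,\qquad\varrho=\Av_ix_ir_i^\top .
\end{equation}
It vanishes when $z=w$. The SDME of \cite{ZTD} is
\begin{equation}\label{e:sdme}
\dif Y_t=-\nabla F(Y_t)\dif t+\big(\eta\,\sigma(Y_t,Y_{m\eta\lfloor t/(m\eta)\rfloor})\big)^{1/2}\dif W_t,\qquad Y_0=z_0 .
\end{equation}
It has a unique strong solution by Lemma \ref{l:euler}.

We also introduce the \emph{Gaussian closure}. Set $G_0=z_0$ and
\begin{equation}\label{e:G}
G_{k+1}=G_k-\eta\big[v_k+H_k(G_k-\mu_k)\big]+\eta\zeta_k,
\end{equation}
where the $\zeta_k\sim N(0,\Sigma_k)$ are independent and
\[
\mu_k=\E G_k,\quad v_k=\E\nabla F(G_k),\quad H_k=\E\nabla^2F(G_k),\quad\Sigma_k=\E\sigma(G_k,G_{\pi(k)}).
\]
This is a Gaussian process. With $P_k=I-\eta H_k$, $\mathsf C_k=\Cov(G_k)$ and $\mathsf R_k=\Cov(G_k,G_{\pi(k)})$,
\begin{equation}\label{e:closed}
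\mu_{k+1}=\mu_k-\eta v_k,\qquad \mathsf C_{k+1}=P_k\mathsf C_kP_k+\eta^2\Sigma_k,\qquad
\mathsf R_{k+1}=\begin{cases}P_k\mathsf R_k,&m\nmid k+1,\\ \mathsf C_{k+1},&m\mid k+1.\end{cases}
\end{equation}
The system \eqref{e:closed} is closed and deterministic. Its coefficients are averages over the data of Gaussian integrals in dimension at most $2q$.

\subsection{Main Results}

\begin{definition}
Let $\mathcal O$ be the class of functions $g(z)=\Av_j\psi_j(z^\top b_j)$, where $(b_j)$ is any admissible family and $\psi_j\in\mathcal C^3(\R^q)$ has derivatives of orders $1$ to $3$ bounded by $\Lambda$. For random parameters $X,X'$ put
\[
\mathfrak d(X,X')=|\E X-\E X'|+\|\Cov X-\Cov X'\|_1+\sup_{g\in\mathcal O}|\E g(X)-\E g(X')| .
\]
\end{definition}

The class $\mathcal O$ contains the unregularized training loss and the loss on any admissible test set. Assumption \ref{ass} is in force in all the results.

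\begin{theorem}\label{main}
Let $\eps\le1/2$ and $k\ge0$, and let $X$ be either $z_k$ or $Y_{k\eta}$. Then
\[
\mathfrak d(X,G_k)\le Ce^{Ck\eta}\sqrt\eps,\qquad \sup_{g\in\mathcal O}\E|g(X)-\E g(G_k)|^2\le Ce^{Ck\eta}\eps .
\]
In particular, $\mathfrak d(z_k,Y_{k\eta})\le Ce^{Ck\eta}\sqrt\eps$. Moreover, for every $g\in\mathcal C^3(\R^{d\times q})$ whose derivatives of orders $1$ to $3$ are bounded by $1$,
\begin{equation}\label{e:smoothW}
|\E g(X)-\E g(G_k)|\le Ce^{Ck\eta}\sqrt{(1+\eta d)\eps}.
\end{equation}
\end{theorem}

When $\eta d$ is bounded, the two processes can even be made to follow the same path.

\begin{theorem}\label{path}
Let $\eps\le1/2$ and $T>0$. There is a coupling of \eqref{e:svrg} and \eqref{e:sdme} such that
\[
\max_{k\le T/\eta}\E|z_k-Y_{k\eta}|^2\le C_T\Big(\frac{\eta d}{\log(1/\eps)}+\sqrt\eps\Big),
\]
where $C_T$ depends only on $\Lambda,q,T$.
\end{theorem}

Proposition \ref{p:log} shows that the logarithmic order cannot be improved. The next result is the converse. It also shows that the noise in \eqref{e:sdme} cannot be dropped.

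\begin{theorem}\label{conv}
Let the features be any admissible family, $m\eta\ge1$ and $K=\lfloor1/\eta\rfloor$.

\noindent{\rm(i)} If $\eta\le c\chi^4$, there are convex losses satisfying Assumption \ref{ass} with $\lambda=1$, a point $z_0$ with $|z_0|\le C\chi^{-3}$, and $g\in\mathcal O$ such that
\[
|\E g(z_K)-\E g(Y_{K\eta})|\ge c\chi .
\]
{\rm(ii)} The same statement holds with $\chi_2$ in place of $\chi$ and the gradient flow of $F$ in place of $Y$.
\end{theorem}

\begin{corollary}\label{crit}
Consider a sequence of admissible feature sets, step sizes and epoch lengths, with $\Lambda,q$ fixed, $\eta\to0$ and $m\eta\ge1$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $\chi\to0$.
\item[\rm(b)] For all $T,R>0$, $\max_{k\le T/\eta}\mathfrak d(z_k,Y_{k\eta})\to0$, uniformly over $|z_0|\le R$ and over the losses and $\lambda$ allowed by Assumption \ref{ass}.
\end{itemize}
If $\eta d$ is bounded, they are also equivalent to:
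\begin{itemize}
\item[\rm(c)] There are couplings with $\max_{k\le T/\eta}\E|z_k-Y_{k\eta}|^2\to0$, with the same uniformity.
\end{itemize}
\end{corollary}

Indeed, (a) implies (b) and (c) by Theorems \ref{main} and \ref{path}. If $\chi$ stays away from zero along a subsequence, Theorem \ref{conv} contradicts (b). It also contradicts (c), because functions in $\mathcal O$ are $C$-Lipschitz.

In the strongly convex case the degeneracy of the noise removes the restriction on time.

\begin{theorem}\label{unif}
Suppose that $0\preceq\nabla^2\phi_i\preceq\ell I$, $\lambda\ge1/\Lambda$, $|z_0|\le\Lambda$ and $\eps\le1/2$. Put $M=\ell\max_i|x_i|^2$ and $L=\ell\|\Av_ix_ix_i^\top\|$. If $\eta(5M+\lambda)\le1$ and $8\eta ML\le\lambda$, then for every epoch length $m$,
\[
\sup_{k\ge0}\mathfrak d(z_k,Y_{k\eta})\le C\exp\bigg(-\frac{c\log(1/\eps)}{1+\min\{m\eta,\sqrt{\log(1/\eps)}\}}\bigg).
\]
\end{theorem}

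This bound is a power of $\eps$ when $m\eta$ is bounded. It tends to zero with $\eps$ uniformly in $m$, which includes the usual choice $m=n$.

\begin{remark}
The proofs of Theorems \ref{main} and \ref{path} use only that $r_i$ is a bounded function of $(z^\top x_i,w^\top x_i)$ with three bounded derivatives. Taking $r_i=\nabla\phi_i(z^\top x_i)$ gives both theorems for multi-pass SGD and its modified equation.
\end{remark}

\section{The Proof of Theorem \ref{main}}\label{s:main}

Subsection \ref{ss:pre} replaces the SDME by its Euler scheme. Subsection \ref{ss:hyb} compares either discrete process with \eqref{e:G}, in terms of a defect $D_k$. Subsection \ref{ss:end} bounds the defect.

\subsection{Estimates for the Data and the Euler Scheme}\label{ss:pre}

The next two lemmas are proved in Appendix \ref{a:pre}.

\begin{lemma}\label{l:data}
Let $(b_j)$ be admissible, $(a_j)$ real, $v\in\R^d$ and $B\in\R^{d\times d}$. Then
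\begin{align}
\Av_j\ip{b_j}v^2&\le C|v|^2,& |\Av_ja_jb_j|&\le C\|a\|_2,\label{e:d1}\\
\eta\Av_j\ip{b_j}{Bb_j}^2&\le C\|B\|_{\HS}^2,&\sqrt\eta\,\|\Av_ja_jb_jb_j^\top\|_{\HS}&\le C\|a\|_2,\label{e:d2}\\
\eta^3\Av_{i,j}\ip{b_j}{Bx_i}^4&\le C\|B\|^4\sqrt\chi,&\eta^2\Av_{i,j}|\ip{x_j}{Bx_i}|^3&\le C\|B\|^3\sqrt\chi.\label{e:d3}
\end{align}
\end{lemma}

It follows from \eqref{e:d1} and Assumption \ref{ass} that
\begin{equation}\label{e:coef}
\|\nabla^2F\|+\|\sigma\|+\eta\tr\sigma+|\varrho|\le C,\qquad|\nabla F(z)-\lambda z|\le C .
\end{equation}
Define $\hat Y_0=z_0$ and
\[
\hat Y_{k+1}=\hat Y_k-\eta\nabla F(\hat Y_k)+\big(\eta\sigma(\hat Y_k,\hat Y_{\pi(k)})\big)^{1/2}\Delta W_k,\qquad\Delta W_k=W_{(k+1)\eta}-W_{k\eta}.
\]

\begin{lemma}\label{l:euler}
For any vectors $a_i,a_i'$ indexed by $i\in\{1,\dots,n\}$,
\begin{equation}\label{e:AY}
\|\Cov(a_\gamma)^{1/2}-\Cov(a'_\gamma)^{1/2}\|_{\HS}^2\le2\Av_i|a_i-a_i'|^2 .
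\end{equation}
The map $(\eta\sigma)^{1/2}$ is $C$-Lipschitz in Hilbert--Schmidt norm, \eqref{e:sdme} has a unique strong solution, and
\[
\E|Y_{k\eta}-\hat Y_k|^2\le Ce^{Ck\eta}(\eta+\eta^2|z_0|^2).
\]
\end{lemma}

\subsection{Hybrid Model Approximation}\label{ss:hyb}

Let $(X_k)$ be either $(z_k)$ or $(\hat Y_k)$, taken independent of $(\zeta_k)$, and put $\eps_0=\sqrt\chi+\eta$. In both cases
\[
X_{k+1}=X_k-\eta\nabla F(X_k)+\eta\xi_k .
\]
Given the past, $\xi_k$ is centered with covariance $\sigma_k=\sigma(X_k,X_{\pi(k)})$. Let $\xi$ stand for $\zeta_k$, or for $\xi_k$ conditionally on the past. Each column $\xi^{(a)}$ satisfies
\begin{equation}\label{e:noise}
\E\ip v{\xi^{(a)}}^p\le C\Av_i\ip v{x_i}^p\quad(p=2,4),\qquad\text{and}\qquad\E|\xi|^4\le C\eta^{-2}.
\end{equation}
For SVRG this holds because $r_i$ is bounded. In the Gaussian cases, $p=2$ follows from \eqref{e:sigma}. The other two bounds then follow from the Gaussian moment formula, Jensen's inequality and \eqref{e:coef}.

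Define the error of linearization and the \emph{defect} by
\[
N_k(z)=\nabla F(z)-v_k-H_k(z-\mu_k),\qquad Q_k^2=|N_k(X_k)|^2+\eta\|\sigma_k-\Sigma_k\|_{\HS}^2,\qquad D_k=\E Q_k^2 .
\]

Fix a target time $K$. For $0\le k\le K$, the $k$-th hybrid equals $X$ up to time $k$ and afterwards follows the affine recursion \eqref{e:G}, with the same deterministic coefficients as $G$. Let $U^k\in\R^{d\times2q}$ collect its values at the times $K$ and $\pi(K)$. Thus $U^0=(G_K,G_{\pi(K)})$ and $U^K=(X_K,X_{\pi(K)})$. For $k<K$, let $V^k$ be obtained from $U^k$ by setting $\zeta_k=0$. Then
\begin{equation}\label{e:hyb}
U^k=V^k+\eta\Pi_k\zeta_k,\qquad U^{k+1}=V^k+\eta\Pi_k\xi_k-\eta\Pi_kN_k(X_k).
\end{equation}
Here $\Pi_ku=(P_{K-1}\cdots P_{k+1}u,\;P_{\pi(K)-1}\cdots P_{k+1}u)$, with the second entry replaced by $0$ if $\pi(K)\le k$. The map $\Pi_k$ is deterministic.

We write $\omega_k$ for any quantity of the form $Ce^{C(K-k)\eta}$. Then $\|\Pi_k\|\le\omega_k$. Powers of $\omega_k$ and the sums $\eta\sum_{k\le l<K}\omega_l$ are again bounded by a quantity $\omega_k$.

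\begin{proposition}\label{p:hyb}
Let $(b_j)$ be admissible. Let $\psi_j:\R^{2q}\to\R^{q'}$, $q'\le q^2$, have derivatives of orders $1$ to $3$ bounded by $C$, and set $\mathbf a(U)=(\psi_j(U^\top b_j))_j$. Let $\mathcal T$ be a linear map into a Euclidean space with $|\mathcal Ta|\le C\|a\|_2$. Put
\[
\Psi(U)=\mathcal T\mathbf a(U)-\E\,\mathcal T\mathbf a(U^0),\qquad\Gamma(U)=\eta\,\E\|\nabla\Psi(U)\|_{\HS}^2 .
\]
Then, for $0\le k\le K$,
\begin{align}
\|\E\mathbf a(U^K)-\E\mathbf a(U^0)\|_2&\le\eta\sum_{l<K}\omega_l\sqrt{D_l+\eps_0},\label{e:bias}\\
\E|\Psi(U^k)|^2&\le\omega_0\Gamma(U^0)+\eta\sum_{l<k}\omega_l\big(D_l+\eps_0+\Gamma(V^l)\big).\label{e:ms}
\end{align}
\end{proposition}

\begin{proof}
Fix $k<K$ and abbreviate $V=V^k$, $\Pi=\Pi_k$, $U'=V+\eta\Pi\xi_k$. Let $\E'$ be the expectation conditional on $X_0,\dots,X_k$ and on $\zeta_l$, $l>k$. Under $\E'$ the matrix $V$ is fixed, and $\xi_k,\zeta_k$ are centered with covariances $\sigma_k,\Sigma_k$.

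For $\xi\in\{\xi_k,\zeta_k\}$, each entry of $(\Pi\xi)^\top b_j$ is a sum of $q$ terms $\ip{b_j}{B\xi^{(a)}}$, where $B$ is a $d\times d$ block of $\Pi$. By \eqref{e:noise}, \eqref{e:d1} and \eqref{e:d3},
\begin{equation}\label{e:mom}
\eta\max_j\E'|(\Pi\xi)^\top b_j|^2\le\omega_k,\qquad\eta^3\Av_j\E'|(\Pi\xi)^\top b_j|^4\le\omega_k\sqrt\chi .
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{e:third}
\Av_j\big(\eta^3\E'|(\Pi\xi)^\top b_j|^3\big)^2\le\omega_k\eta^2\sqrt\chi .
\end{equation}

Expand $\psi_j$ to second order at $V^\top b_j$, in both $\mathbf a(U')$ and $\mathbf a(U^k)$. The first order terms have mean zero. The means of the second order terms differ by at most $C\eta^2\sum_B|\ip{b_j}{Bb_j}|$, where $B$ runs over the $d\times d$ blocks of $\Pi(\sigma_k-\Sigma_k)\Pi^\top$. We bound this by \eqref{e:d2}, and the remainders by \eqref{e:third}. The result is
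\begin{equation}\label{e:one}
\|\E'\mathbf a(U')-\E'\mathbf a(U^k)\|_2\le\omega_k\eta\,(Q_k+\sqrt{\eps_0}).
\end{equation}
By \eqref{e:d1} the map $\mathbf a$ is $C$-Lipschitz, so \eqref{e:hyb} gives
\begin{equation}\label{e:shift}
\|\mathbf a(U^{k+1})-\mathbf a(U')\|_2\le\omega_k\eta\,Q_k .
\end{equation}
Taking expectations and summing over $k$ proves \eqref{e:bias}.

Next, a first order expansion, the bound $\|\sigma_k\|\le C$ and \eqref{e:mom} yield
\begin{align*}
\E'|\Psi(U')-\Psi(V)|^2&\le2\eta^2\E'|\nabla\Psi(V)\Pi\xi_k|^2+C\eta^4\Av_j\E'|(\Pi\xi_k)^\top b_j|^4\\
&\le\omega_k\eta\big(\eta\|\nabla\Psi(V)\|_{\HS}^2+\sqrt\chi\big).
\end{align*}
This bounds the conditional variance of $\Psi(U')$. By \eqref{e:one} and Jensen's inequality, its conditional mean satisfies
\[
|\E'\Psi(U')|^2\le(1+\eta)\E'|\Psi(U^k)|^2+\omega_k\eta\,(Q_k^2+\eps_0).
\]
Adding the two bounds and using \eqref{e:shift}, we find
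\[
\E|\Psi(U^{k+1})|^2\le(1+\eta)^2\E|\Psi(U^k)|^2+\omega_k\eta\big(D_k+\eps_0+\Gamma(V^k)\big).
\]
Finally, $U^0$ is Gaussian with covariance $\eta^2\sum_{l<K}\Pi_l\Sigma_l\Pi_l^\top$, whose operator norm is at most $\omega_0\eta$. The Gaussian Poincar\'e inequality gives $\E|\Psi(U^0)|^2\le\omega_0\Gamma(U^0)$. Iteration proves \eqref{e:ms}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{ss:end}

\begin{proof}
\emph{Step 1: matrix observables.} In Proposition \ref{p:hyb} take $b_j=x_j$, let $\psi_j$ have values in $\R^{q\times q}$, and set $\mathcal Ta=\sqrt\eta\Av_j(x_jx_j^\top)\otimes a_j$. This is allowed by \eqref{e:d2}. The derivative $\nabla\Psi(U)$ consists of $2q^3$ tensors $\sqrt\eta\Av_je_jx_j^{\otimes3}$ with $|e_j|\le C$. By \eqref{e:d3}, for every $U$,
\[
\eta\|\nabla\Psi(U)\|_{\HS}^2\le C\eta^2\Av_{i,j}|\ip{x_i}{x_j}|^3\le C\sqrt\chi .
\]
Hence \eqref{e:ms} gives
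\begin{equation}\label{e:mat}
\E|\Psi(U^k)|^2\le\omega_0\eps_0+\eta\sum_{l<k}\omega_lD_l .
\end{equation}
The same bound holds at $V^k$, because $\Psi$ is $C$-Lipschitz and $\E|U^k-V^k|^2\le\omega_k\eta$.

Choose $\psi_j=r_jr_j^\top$ and $k=K$. Since $|\varrho|\le C$ in \eqref{e:sigma}, we obtain
\begin{equation}\label{e:sig}
\eta\,\E\|\sigma_K-\Sigma_K\|_{\HS}^2\le\omega_0\eps_0+\eta\sum_{l<K}\omega_lD_l .
\end{equation}

\emph{Step 2: the drift.} We have $N_K(z)=\Av_jx_j\psi_j(z^\top x_j)^\top$, where
\[
\psi_j(s)=\nabla\phi_j(s)-\E\nabla\phi_j(G_K^\top x_j)-\E[\nabla^2\phi_j(G_K^\top x_j)](s-\mu_K^\top x_j).
\]
Also $\E N_K(G_K)=0$. By \eqref{e:d1}, Proposition \ref{p:hyb} therefore applies to $\Psi(z,w)=N_K(z)$. Its derivative is $\nabla^2F(z)-H_K$. The matrix $\sqrt\eta(\nabla^2F(z)-H_K)$ is exactly the observable of Step 1 with $\psi_j=\nabla^2\phi_j$. Thus \eqref{e:mat} shows that
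\[
\Gamma(U^0)\le\omega_0\eps_0,\qquad\Gamma(V^k)\le\omega_0\eps_0+\eta\sum_{l<k}\omega_lD_l .
\]
Insert these bounds in \eqref{e:ms} and exchange the two sums. This bounds $\E|N_K(X_K)|^2$ by an expression of the same form as the right side of \eqref{e:sig}. Hence, for every $K$,
\[
D_K\le Ce^{CK\eta}\eps_0+C\eta\sum_{l<K}e^{C(K-l)\eta}D_l .
\]
Gronwall's inequality, applied to $e^{-CK\eta}D_K$, yields
\begin{equation}\label{e:D}
D_K\le Ce^{CK\eta}\eps_0 .
\end{equation}

\emph{Step 3: the class $\mathcal O$.} Take $\mathcal Ta=\Av_ja_j$. Then $\Psi$ is real and $C$-Lipschitz, so $\Gamma\le C\eta$. By \eqref{e:ms} and \eqref{e:D}, $\E|g(X_K)-\E g(G_K)|^2\le\omega_0\eps_0$ for all $g\in\mathcal O$.

\emph{Step 4: mean and covariance.} With $\Phi_k=P_{K-1}\cdots P_{k+1}$,
\[
X_K-\mu_K=S-\eta\sum_{k<K}\Phi_kN_k(X_k),\qquad S=\eta\sum_{k<K}\Phi_k\xi_k .
\]
The sum containing $N_k$ has second moment at most $\omega_0\eps_0$, by \eqref{e:D}. Moreover $\E S=0$ and $\E|S|^2\le\omega_0$. Therefore
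\[
|\E X_K-\mu_K|+\|\Cov X_K-\Cov S\|_1\le\omega_0\sqrt{\eps_0}.
\]
Next, $\Cov S-\mathsf C_K=\eta^2\sum_{k<K}\Phi_k(\E\sigma_k-\Sigma_k)\Phi_k^\top$. Apply \eqref{e:bias} with target time $k$ and $\psi_j=r_jr_j^\top$. Since $\eta|x_j|^2\le\Lambda$ and $|\varrho|\le C$, formula \eqref{e:sigma} gives $\eta\|\E\sigma_k-\Sigma_k\|_1\le\omega_0\sqrt{\eps_0}$. Hence $\|\Cov S-\mathsf C_K\|_1\le\omega_0\sqrt{\eps_0}$.

\emph{Step 5: general smooth functions.} Let $g$ be as in \eqref{e:smoothW}, regarded as a function of the first entry of $U$. By \eqref{e:hyb}, \eqref{e:noise} and Taylor's formula at $V^k$,
\[
|\E g(U^{k+1})-\E g(U^k)|\le\omega_k\big(\eta\E|N_k(X_k)|+\eta^2\E\|\sigma_k-\Sigma_k\|_1+\eta^{3/2}\big).
\]
Use $\|\cdot\|_1\le\sqrt{dq}\,\|\cdot\|_{\HS}$ and \eqref{e:D}, and sum over $k$.

This proves all the assertions for $z_K$ and $\hat Y_K$. Lemma \ref{l:euler} transfers them to $Y_{K\eta}$, because the test functions are $C$-Lipschitz and
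\begin{equation}\label{e:dW}
\mathfrak d(X,X')\le C\,\mathcal W_2(X,X')\big(1+\sqrt{\tr\Cov X}+\mathcal W_2(X,X')\big).
\end{equation}
\end{proof}

\section{The Proofs of Theorems \ref{path}, \ref{conv} and \ref{unif}}

\subsection{Pathwise Approximation}

Let $\xi$ be the SVRG noise at a fixed pair $(z,w)$. There is a constant $C_0=C_0(\Lambda,q)$ with $\eta|\xi|^2\le C_0$. The next lemma is proved in Appendix \ref{a:buf}.

\begin{lemma}\label{l:buf}
Let $h\ge1$ and $s^2=C_0\eta/h$, and let $Z\sim N(0,s^2I)$ be independent of $\xi$. Then
\[
\mathcal W_2^2\big(Z+\eta\xi,\;N(0,s^2I+\eta^2\sigma(z,w))\big)\le Ce^{Ch}\eta^2\eps_0 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{path}]
We build SVRG from $W$, an independent buffer $Z_0\sim N(0,s^2I)$, and independent uniform variables. Suppose that $z_0,\dots,z_k$ and $Z_k$ have been built without using the increments of $W$ after time $k\eta$. Suppose also that $(z_0,\dots,z_k)$ has the law of SVRG, and that $Z_k\sim N(0,s^2I)$ is independent of it. Write $\sigma_k=\sigma(z_k,z_{\pi(k)})$. Given $z_0,\dots,z_k$, the variable
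\[
J_k=Z_k+(\eta\sigma_k)^{1/2}\Delta W_k
\]
has law $N(0,s^2I+\eta^2\sigma_k)$.

The history $(z_0,\dots,z_k)$ takes finitely many values. For each of them, use the optimal coupling in Lemma \ref{l:buf}, the gluing lemma and a fresh uniform variable to generate $(\gamma_k,Z_{k+1})$ from $J_k$. Its law given $z_0,\dots,z_k$ is the product of the uniform law and $N(0,s^2I)$, and
\[
e_k=Z_{k+1}+\eta\xi_k-J_k\qquad\text{satisfies}\qquad\E|e_k|^2\le Ce^{Ch}\eta^2\eps_0 .
\]
Define $z_{k+1}$ by \eqref{e:svrg}. The induction hypothesis then holds at time $k+1$.

Summing the steps gives
\[
z_k=z_0-\eta\sum_{l<k}\nabla F(z_l)+\sum_{l<k}(\eta\sigma_l)^{1/2}\Delta W_l+Z_0-Z_k+\sum_{l<k}e_l .
\]
Subtract the Euler scheme driven by the same $W$, and put $\delta_k=\max_{l\le k}\E|z_l-\hat Y_l|^2$. The increment $\Delta W_l$ is independent of both processes up to time $l$. The Lipschitz bounds on the coefficients give, for $k\eta\le T$,
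\[
\delta_k\le C_T\,\eta\sum_{l<k}\delta_l+C_T\big(\eta d/h+e^{Ch}\eps_0\big).
\]
Take $h=1+c\log(1/\eps)$ with $c$ so small that $e^{Ch}\eps_0\le C\sqrt\eps$. Gronwall's inequality and Lemma \ref{l:euler} finish the proof.
\end{proof}

\subsection{Necessity of the Criterion}

\begin{proof}[Proof of Theorem \ref{conv}]
We may take $q=1$, since the losses may ignore all columns but one. Let $p=4$ for (i) and $p=2$ for (ii), and write $\chi_4=\chi$. For $c$ small, the hypothesis implies $\eta\le1/2$.

\emph{Step 1: the instance.} Put $\chi_{p,i}=\eta^{p-1}\Av_j\ip{x_i}{x_j}^p$. Then $\chi_{4,i}\le\Lambda^2\chi_{2,i}$ and $\chi_{2,i}\le\Lambda^2$, so $\chi_{p,i}\le\Lambda^3\sqrt{\chi_{2,i}}$. Fix $R\ge1$, let $\rho=8\Lambda^3R/\chi_p$, and draw $z_0\sim N(0,\rho^2\eta\Av_jx_jx_j^\top)$. Set
\[
o_i=\ip{x_i}{z_0},\qquad\mathcal I=\{i:|o_i|\ge R\}.
\]
Since $o_i\sim N(0,\rho^2\chi_{2,i})$, the mean of $\Av_i\chi_{p,i}1_{\{i\notin\mathcal I\}}$ is at most $\Lambda^3R/\rho=\chi_p/8$. Also $\E|z_0|^2\le\Lambda\rho^2$. By Markov's inequality we can fix $z_0$ with
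\begin{equation}\label{e:z0}
|z_0|\le CR/\chi_p,\qquad\Av_i\chi_{p,i}1_{\{i\in\mathcal I\}}\ge\chi_p/2 .
\end{equation}
Take $\lambda=1$. For $i\in\mathcal I$ let $\phi_i(t)=\log(1+e^{s_i(t-o_i)})$, where $s_i$ is the sign of $o_i$. For $i\notin\mathcal I$ let $\phi_i=0$. The first five derivatives of these losses are bounded by $1$.

\emph{Step 2: reduction to linear recursions.} Let $u_i=\phi_i'(o_i)x_i=\frac12s_ix_i1_{\{i\in\mathcal I\}}$ and $\bar u=\Av_iu_i$. Starting from $z_0$, define
\[
z^\circ_{k+1}=(1-\eta)z^\circ_k+\eta(u_{\gamma_k}-\bar u),\qquad Y^\circ_{k+1}=(1-\eta)Y^\circ_k+(\eta\Cov u_\gamma)^{1/2}\Delta W_k .
\]
Let $(X,X^\circ)$ be $(z,z^\circ)$ or $(\hat Y,Y^\circ)$. Put $\beta(z)=\|(\phi_i'(\ip{x_i}z))_i\|_2$, which is $C$-Lipschitz.

Since $K\le m$, the first $K$ steps use the snapshot $z_0$. At step $k$, the difference $X-X^\circ$ is multiplied by $1-\eta$ and receives two terms. One is a drift of size at most $C\eta\beta(X_k)$. The other is a martingale increment with conditional second moment at most $C\eta\beta(X_k)^2$; for $\hat Y$ this uses \eqref{e:AY}. Gronwall's inequality gives
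\[
\max_{k\le K}\E|X_k-X_k^\circ|^2\le C\eta\sum_{k<K}\E\beta(X_k^\circ)^2 .
\]
For $i\in\mathcal I$ and $k\le K$, the variable $s_i(\ip{x_i}{X_k^\circ}-o_i)$ has variance at most $C$ and mean $-(1-(1-\eta)^k)|o_i|\le-k\eta R/2$. By Chebyshev's inequality, $\E\beta(X_k^\circ)^2\le C/(1+(k\eta R)^2)$. Summing over $k$ and using Lemma \ref{l:euler}, we obtain
\begin{equation}\label{e:lin}
\max_{k\le K}\big(\E|z_k-z_k^\circ|^2+\E|Y_{k\eta}-Y_k^\circ|^2\big)\le C(\eta+R^{-1}+\eta^2|z_0|^2).
\end{equation}
The same argument without noise gives this bound for the squared distance between $(1-\eta)^kz_0$ and the gradient flow at time $k\eta$.

\emph{Step 3: characteristic functions.} Let $\varphi_j$ and $\varphi_j^*$ be the characteristic functions of $\ip{x_j}{z_K^\circ}$ and $\ip{x_j}{Y_K^\circ}$ at the point $1/\Lambda$. With independent uniform indices $\gamma,\gamma'$, put
\[
t_{jk}=\Lambda^{-1}(1-\eta)^k\eta\ip{x_j}{u_\gamma-u_{\gamma'}},\qquad0\le k<K .
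\]
Then $|t_{jk}|\le1$, $\E t_{jk}^2\le C\eta$ and $(1-\eta)^k\ge1/4$. Moreover
\[
|\varphi_j|^2=\prod_{k<K}\E\cos t_{jk},\qquad|\varphi_j^*|^2=\exp\Big(-\frac12\sum_{k<K}\E t_{jk}^2\Big)\ge c .
\]

For (i), use $\cos t\ge1-t^2/2+t^4/25$ on $[-1,1]$ and $\log(1-y)\ge-y-y^2$ on $[0,1/2]$. These give
\[
\log\E\cos t_{jk}\ge-\tfrac12\E t_{jk}^2+\tfrac1{25}\E t_{jk}^4-C\eta^2 .
\]
By Jensen's inequality and $|\bar u|\le C$,
\[
\E\ip{x_j}{u_\gamma-u_{\gamma'}}^4\ge\E\ip{x_j}{u_\gamma-\bar u}^4\ge\tfrac18\Av_i\ip{x_j}{u_i}^4-C\eta^{-2}.
\]
Hence
\[
|\varphi_j|-|\varphi_j^*|\ge|\varphi_j^*|\log\frac{|\varphi_j|}{|\varphi_j^*|}\ge c\eta^3\Av_i\ip{x_j}{u_i}^4-C\eta .
\]
Let $g(z)=\Av_j\cos(\ip{x_j}z/\Lambda-\arg\varphi_j)$, which belongs to $\mathcal O$. By \eqref{e:z0},
\[
\E g(z_K^\circ)-\E g(Y_K^\circ)\ge\Av_j(|\varphi_j|-|\varphi_j^*|)\ge c\chi-C\eta .
\]

For (ii), use $\cos t\le1-t^2/3$ on $[-1,1]$. It gives
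\[
1-|\varphi_j|\ge c\sum_{k<K}\E t_{jk}^2\ge c\eta\big(\Av_i\ip{x_j}{u_i}^2-\ip{x_j}{\bar u}^2\big).
\]
Let $g(z)=\Av_j\cos(\ip{x_j}{z-(1-\eta)^Kz_0}/\Lambda)$. By \eqref{e:z0} and \eqref{e:d1},
\[
g((1-\eta)^Kz_0)-\E g(z_K^\circ)\ge\Av_j(1-|\varphi_j|)\ge c\chi_2-C\eta .
\]

In both cases, \eqref{e:lin} shows that the discrepancy for the original processes is at least
\[
c\chi_p-C(\sqrt\eta+R^{-1/2}+\eta R/\chi_p).
\]
Take $R$ to be a large multiple of $\chi_p^{-2}$. The claim follows when $\eta$ is at most a small multiple of $\chi_p^4$.
\end{proof}

\begin{proposition}\label{p:log}
Let $d$ be large, $q=\Lambda=1$, $\eta=1/d$, $n=d^2$ and $m\ge d$. There is a convex instance with $\eps\le Cd^{-1/2}$ for which every coupling satisfies
\[
\max_{k\le d}\E|z_k-Y_{k\eta}|^2\ge c/\log d\ge c'/\log(1/\eps).
\]
\end{proposition}

\begin{proof}
Let the features be $d$ orthonormal bases, scaled by $\sqrt d$. Then $\Av_ix_ix_i^\top=I$ and $\chi_{2,i}=1$. Independent Haar bases give $\E\chi\le4/d$, so we may fix bases with $\chi\le4/d$. Use the preceding construction with $p=2$ and $R=C_1\log d$. Then $\eps\le Cd^{-1/2}$ for large $d$.

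By \eqref{e:z0}, the matrix $4\Av_iu_iu_i^\top\preceq I$ has trace at least $d/2$. So at least $d/4$ of its eigenvalues exceed $1/4$, and at least $d/5$ eigenvalues of $\Cov u_\gamma$ exceed $1/16$.

Let $J=\lfloor d/\log d\rfloor$. The $\lfloor d/J\rfloor$ vectors $Y^\circ_{(l+1)J}-(1-\eta)^JY^\circ_{lJ}$ are independent and Gaussian. Their coordinates along these eigenvectors are $N\ge cd\log d$ independent Gaussian variables, each of variance at least $v=cJ/d^2$. The corresponding vector formed from $(z_k)_{k\le d}$ takes at most $n^d$ values. By the Gaussian rate distortion bound \cite[Chapter 10]{CT}, the mean square distance between the two vectors is, under any coupling, at least
\[
Nv\exp(-2d\log n/N)\ge c .
\]
Hence $\max_{k\le d}\E|z_k-Y_k^\circ|^2\ge c/\log d$, with $c$ independent of $C_1$. Any coupling of $z$ and $Y$ can be glued to the coupling of $Y$ and $Y^\circ$ in \eqref{e:lin}. The claim follows on taking $C_1$, and then $d$, large.
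\end{proof}

\subsection{Approximation Uniformly in Time}

\begin{proof}[Proof of Theorem \ref{unif}]
Put $b(z,z')=\ip{\nabla F(z)-\nabla F(z')}{z-z'}\ge\lambda|z-z'|^2$. Cocoercivity of $\nabla F$ and of $\nabla\phi_i$ gives $|\nabla F(z)-\nabla F(z')|^2\le(M+\lambda)b(z,z')$ and
\[
\Av_i|x_i|^2|r_i(z,w)-r_i(z',w')|^2\le2Mb(z,z')+2ML|w-w'|^2 .
\]
Run two copies of SVRG, or of the SDME, with common noise and with fixed snapshots $w,w'$. Let $\delta$ be their mean square distance. Expanding the square and using the step size conditions, one SVRG step gives
\[
\delta_{j+1}\le(1-\eta\lambda)\delta_j+\tfrac12\eta\lambda\E|w-w'|^2 .
\]
For the SDME, It\^o's formula and \eqref{e:AY} give $\dot\delta\le-\lambda\delta+\frac\lambda2\E|w-w'|^2$. So in both cases, after $j$ steps,
\begin{equation}\label{e:contr}
\delta_j\le\theta_j\delta_0+\tfrac12(1-\theta_j)\E|w-w'|^2,\qquad\text{for some }0\le\theta_j\le e^{-\lambda j\eta}.
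\end{equation}

The minimizer $z_\star$ satisfies $|z_\star|\le C$ by \eqref{e:coef}. Because the noise is degenerate, the constant path $z_\star$ solves both dynamics. Compare with it in \eqref{e:contr}. The mean square distance to $z_\star$ never exceeds its value at the last snapshot, and each epoch multiplies it by at most $\frac12(1+e^{-\lambda m\eta})\le e^{-c\min\{m\eta,1\}}$. In particular all second moments are bounded by $C$.

Fix $T\ge1$ and put $m'=\min\{m,\lceil T/\eta\rceil\}$. Let $z',Y'$ be the two processes with epoch length $m'$. For $k=sm+j$ with $0\le j<m$, put $k'=sm'+\min\{j,m'\}$. We claim that
\begin{equation}\label{e:short}
\mathcal W_2^2(z_k,z'_{k'})+\mathcal W_2^2(Y_{k\eta},Y'_{k'\eta})\le Ce^{-\lambda T}.
\end{equation}
This is trivial if $m'=m$. Otherwise, drive each short epoch by the noise of the last $m'$ steps of the corresponding long epoch. By \eqref{e:contr}, the mean square distances $a_l$ between the snapshots satisfy $a_0=0$ and $a_{l+1}\le Ce^{-\lambda T}+a_l/2$. In the final epoch, share the last $\min\{j,m'\}$ steps before time $k$ and apply \eqref{e:contr} once more. This proves \eqref{e:short}.

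If $k'\eta\ge2T(1+m'\eta)$, then $z'_{k'}$ and $Y'_{k'\eta}$ are both within $Ce^{-cT}$ of $z_\star$ in mean square. Otherwise we apply Theorem \ref{main} to them. By \eqref{e:dW},
\[
\sup_k\mathfrak d(z_k,Y_{k\eta})\le Ce^{-cT}+Ce^{CT(1+\min\{m\eta,T\})}\sqrt\eps .
\]
Take $T=c_1\log(1/\eps)/(1+\min\{m\eta,\sqrt{\log(1/\eps)}\})$ with $c_1$ small. If this number is less than $1$, the assertion already follows from $\mathfrak d\le C$.
\end{proof}

\section{Examples}\label{s:ex}

In both examples $|x_i|^2=d$, $\eta=1/d$, $m\ge d$ and $d\to\infty$. Then $\chi_2\ge1$, so the gradient flow is not a valid approximation, by Theorem \ref{conv}(ii).

\subsection{Dense Isotropic Features}

Let $n\ge d$, and let the $x_i$ be independent and uniform on the sphere of radius $\sqrt d$. By the standard bound on sample covariance matrices, they are admissible for an absolute constant $\Lambda$, with probability tending to one. Separating the diagonal terms in \eqref{e:chi} gives
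\[
\chi\ge\frac dn,\qquad\E\chi\le\frac dn+\frac3d .
\]
Thus the SDME is valid, in probability over the features, exactly when $n/d\to\infty$. The failure for $n\asymp d$ is consistent with the results of \cite{FW} for SGD.

\subsection{Sparse Features}

Let the features be all vectors with exactly $s$ nonzero entries, each equal to $\pm\sqrt{d/s}$. Then $\Av_ix_ix_i^\top=I$. The inner product of two random features is $d/s$ times a sum of $N$ independent signs, where $\E N=s^2/d$ and $\E N(N-1)\le s^4/d^2$. Given $N$, this sum has fourth moment $N+3N(N-1)$. Hence
\[
\frac1{s^2}\le\chi\le\frac1{s^2}+\frac3d .
\]
The SDME is valid exactly when $s\to\infty$. For fixed $s\ge2$ it fails although $n/d\to\infty$, so a large sample alone is not enough.

\section{Conclusions}

At step sizes $\eta\asymp1/M$, the degenerate SDME is a valid model of SVRG precisely when the number $\chi$, computable from the Gram matrix, is small. In that case the mean, the covariance and the learning curves of both processes are given by the deterministic system \eqref{e:closed}.

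The criterion is sharp, but we have not found the exact power of $\chi$ in the weak error. The upper bound is $\chi^{1/4}$ and the lower bound is $\chi$. Our assumptions also exclude losses with unbounded gradient, such as the square loss, and our constants depend on $q$. Removing these two restrictions is left for future work.

\appendix

\section{Proof of Lemmas in Section \ref{s:main}}\label{a:pre}

\begin{proof}[Proof of Lemma \ref{l:data}]
The first bound in \eqref{e:d1} is part of admissibility. The first bound in \eqref{e:d2} follows from
\[
\eta\Av_j\ip{b_j}{Bb_j}^2\le\Lambda\Av_j|Bb_j|^2\le\Lambda^2\|B\|_{\HS}^2 .
\]
In both lines the second bound is dual to the first.

Let $T_x=\Av_ix_i^{\otimes4}$ and $T_b=\Av_jb_j^{\otimes4}$. Then
\begin{equation}\label{e:tensor}
\Av_{i,j}\ip{b_j}{Bx_i}^4=\ip{T_b}{B^{\otimes4}T_x}\le\|B\|^4|T_b||T_x| .
\end{equation}
Here $\eta^3|T_x|^2=\chi$, and $\eta^3|T_b|^2\le\Lambda^2\eta\Av_{j,j'}\ip{b_j}{b_{j'}}^2\le\Lambda^4$. This proves the first bound in \eqref{e:d3}.

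With $b=x$, \eqref{e:tensor} gives $\eta^3\Av_{i,j}\ip{x_j}{Bx_i}^4\le\|B\|^4\chi$. Also $\eta\Av_{i,j}\ip{x_j}{Bx_i}^2\le\Lambda^2\|B\|^2$. The Cauchy--Schwarz inequality gives the second bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:euler}]
The inequality of Araki and Yamagami \cite{AY} states that, for matrices of the same shape,
\[
\|(BB^\top)^{1/2}-(B'B'^\top)^{1/2}\|_{\HS}\le\sqrt2\|B-B'\|_{\HS}.
\]
Let $B$ have the columns $n^{-1/2}(a_i-\Av_ja_j)$, and define $B'$ likewise. This gives \eqref{e:AY}. With $a_i=x_ir_i^\top$, the bound $\eta|x_i|^2\le\Lambda$ and \eqref{e:d1} yield
\[
\eta\|\sigma(z,w)^{1/2}-\sigma(z',w')^{1/2}\|_{\HS}^2\le C(|z-z'|^2+|w-w'|^2).
\]
So \eqref{e:sdme} is an equation with Lipschitz coefficients on each epoch, and it has a unique strong solution.

By \eqref{e:coef}, $\E|Y_t|^2\le Ce^{Ct}(1+|z_0|^2)$. Hence $\E|Y_t-Y_{k\eta}|^2\le Ce^{Ck\eta}(\eta+\eta^2|z_0|^2)$ for $t\in[k\eta,(k+1)\eta]$. Put $\delta_k=\max_{l\le k}\E|Y_{l\eta}-\hat Y_l|^2$. It\^o's isometry, Young's inequality and the Lipschitz bounds give
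\[
\delta_{k+1}\le(1+C\eta)\delta_k+C\eta\,e^{Ck\eta}(\eta+\eta^2|z_0|^2).
\]
Iterating from $\delta_0=0$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{l:buf}}\label{a:buf}

\begin{proof}
Put $u=\eta\xi/s$, and let $u'$ be an independent copy. Then $|u|^2\le h$. The eigenvalues $a_i$ of $\Sigma=\Cov u$ satisfy $a_i\le C\eta h$ and $\sum_ia_i\le h$.

Let $f$ be the density of $Z/s+u$, and $f_*$ that of $N(0,I+\Sigma)$. Talagrand's inequality \cite{Tal} states that $\mathcal W_2^2(f,f_*)\le2\|I+\Sigma\|\int f\log(f/f_*)$. Since $\log y\le y-1$,
\begin{equation}\label{e:tal}
\mathcal W_2^2(f,f_*)\le2(1+h)\Big(\int f^2/f_*-1\Big).
\end{equation}
A Gaussian integration in an eigenbasis of $\Sigma$ gives $\int f^2/f_*=\E e^{\Theta}$, where $\Theta=\Theta_1+\Theta_2$ and
\[
\Theta_1=\sum_i\frac{1+a_i}{1+2a_i}u_iu_i',\qquad\Theta_2=\frac12\sum_i\Big[\log\Big(1+\frac{a_i^2}{1+2a_i}\Big)-\frac{a_i(u_i^2+u_i'^2)}{1+2a_i}\Big].
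\]
We have $\Theta\le2h$ and $|\Theta_2|\le C\eta h^2$.

The variable $\Theta_1$ has conditional mean zero given $u$, and also given $u'$. The variable $\Theta_2$ is a function of $u$ plus a function of $u'$. Hence $\E\Theta_1=\E\Theta_1\Theta_2=0$. Moreover
\[
\E\Theta_2\le-\frac12\sum_i\frac{a_i^2}{1+2a_i},\qquad\E\Theta_1^2\le\sum_ia_i^2 .
\]
The terms quadratic in the $a_i$ cancel, and
\[
\E\Theta+\tfrac12\E\Theta^2\le\sum_ia_i^3+C\eta^2h^4\le C\eta^2h^4 .
\]

Next, $\Theta_1=(\eta h/C_0)\ip\xi{B\xi'}$ with $B$ deterministic and $\|B\|\le1$. Up to sign, $\xi$ is the centered version of $x_\gamma r_\gamma^\top$, and $r_\gamma$ is bounded. Centering both arguments increases an $L^3$ norm by a factor of at most $4$. Applying \eqref{e:d3} to the $d\times d$ blocks of $B$ therefore gives $\E|\Theta_1|^3\le Ch^3\eta\sqrt\chi$.

Since $e^\Theta\le1+\Theta+\Theta^2/2+e^{2h}|\Theta|^3$, we conclude that
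\[
\E e^\Theta-1\le C\eta^2h^4+Ce^{2h}\big(h^3\eta\sqrt\chi+\eta^3h^6\big)\le Ce^{Ch}\eta\,\eps_0 .
\]
Insert this in \eqref{e:tal} and multiply by $s^2\le C_0\eta$.
\end{proof}

\end{document}
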